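# Sequential efficiency conditions for multiobjective fractional programming problems with discontinuous quasiconvex data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the efficient solutions of a multiobjective fractional program over a closed convex subset of a reflexive Banach space by sequences of subgradients at nearby points, with no constraint qualification. The ratios need only be lower semicontinuous and semistrictly quasiconvex. The constraint mapping is epi-closed, and either cone-convex with values in a Banach space or cone-quasiconvex with values in an Asplund space. This extends a theorem of Moustaid, Laghdir, Dali and Rikouane on continuous convex-concave ratios. Among real-valued lower semicontinuous ratios, no larger class admits a local characterization valid over all closed convex sets. When the ratios are lower semicontinuous and merely quasiconvex, we give a characterization whose base points need not converge.

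*AMS 2010 Subject Classification:* 90C32, 90C46, 90C29.

*Keywords:* Multiobjective fractional programming; Efficient solution; Quasiconvexity; Sequential optimality conditions.

## 1. Introduction

We study the problem

$$(\mathrm P)\qquad \inf_{\substack{x\in C\\ h(x)\in -Y_+}}\left\{\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\right\}.$$

Here $X$ is a reflexive Banach space, $C\subset X$ is closed and convex, $Y$ is a Banach space ordered by a closed convex cone $Y_+$, and $h:X\to Y\cup\{+\infty_Y\}$. The numerators $f_i$ take values in $\mathbb R\cup\{+\infty\}$. The denominators $g_i$ are real-valued, and positive on the feasible set.

Throughout, $\bar x$ is a feasible point at which the values $\nu_i:=f_i(\bar x)/g_i(\bar x)$ are finite. It is *efficient* if no feasible $x$ satisfies $f_i(x)/g_i(x)\le\nu_i$ for all $i$ with one inequality strict.

Qualification-free sequential characterizations of optimality are well established for convex programs [7, 11, 17]. They carry over to ratios when the functions $f_i-\nu_ig_i$ are convex [12, 14, 15]. Our starting point is the characterization of efficiency by Moustaid, Laghdir, Dali and Rikouane [14, Theorem 4.2]. There $f_i$ and $-g_i$ are continuous and convex, $f_i\ge0$ on the feasible set, $h$ is $Y_+$-convex and epi-closed, and $Y$ is reflexive. (Closedness of $C$ is used in their proof.)

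Less is known without convexity. Approximate KKT conditions are necessary for broad classes of smooth problems [2, 6, 18], and their sufficiency is proved in [18] for convex data. Quasiconvex programs are treated in [16] under constraint qualifications. Closest to our calculus is the work of Caro, Correa and Hantoute [9], which continues that of Cabot and Thibault [8]. They describe normals to sublevel sets of scalar quasiconvex functions by Fréchet subgradients at nearby points, and deduce necessary conditions for scalar programs.

Our main result, Theorem 4.2, gives necessary and sufficient conditions without convexity or continuity. It applies when each ratio, or each function $f_i-\nu_ig_i$, is lower semicontinuous and semistrictly quasiconvex. A typical ratio of this kind is $\int|\nabla u|^2/(\int u)^2$ on $\{u\in L^2:\int u\ge1\}$, over a bounded domain and with value $+\infty$ off $H^1_0$. The epi-closed mapping $h$ may be $Y_+$-convex with $Y$ arbitrary, or just $Y_+$-quasiconvex with $Y$ Asplund.

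There are three obstacles.

- Sums of quasiconvex functions need not be quasiconvex, so the scalarization of [14] no longer leads to a tractable problem.
- The set where a ratio improves need be neither open nor closed, so it cannot simply be separated from the constraints.
- The epigraph of a $Y_+$-quasiconvex mapping need not be convex, and its scalarizations $y^*\circ h$ need not be quasiconvex.

We overcome the first two by displacing a sublevel set along a weakly compact set of improving directions (Theorem 3.4). For the third we use only positive perturbations of the constraint (Theorem 3.2).

Section 2 collects the tools and Section 3 develops the calculus. Section 4 contains the efficiency conditions and recovers those of [14]. Section 5 examines the hypotheses and ends with an example.

## 2. Preliminaries

We write $B(x,\rho)$ for a closed ball and use the sum norm on products. Convergence is in norm unless stated otherwise. In $Y$, the relation $y\le y'$ means $y'-y\in Y_+$, and $Y_+^*$ is the positive polar cone. The cone $Y_+$ is *generating* if $Y_+-Y_+=Y$. We put

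$$\operatorname{epi}h:=\{(x,y)\in X\times Y:h(x)\le y\},\qquad \operatorname{epi}_+h:=\operatorname{epi}h\cap(X\times Y_+).$$

The mapping $h$ is *epi-closed* if $\operatorname{epi}h$ is closed, *$Y_+$-convex* if $\operatorname{epi}h$ is convex, and *$Y_+$-quasiconvex* if $\{x:h(x)\le y\}$ is convex for every $y\in Y$. For $y^*\in Y_+^*$, the function $y^*\circ h$ equals $+\infty$ outside $\operatorname{dom}h$.

A function $q:X\to\mathbb R\cup\{+\infty\}$ is *quasiconvex* if its sublevel sets are convex. It is *semistrictly quasiconvex* if, in addition,

$$q(a)<q(x)<+\infty\ \Longrightarrow\ q((1-t)x+ta)<q(x)\quad\text{for all }t\in(0,1].$$

Convex functions have both properties. We write $q^+:=\max\{q,0\}$ and abbreviate lower semicontinuous to lsc.

The Fréchet subdifferential of $q$ at $u\in\operatorname{dom}q$ is

$$\hat\partial q(u):=\Big\{u^*:\ \liminf_{x\to u}\frac{q(x)-q(u)-\langle u^*,x-u\rangle}{\|x-u\|}\ge0\Big\}.$$

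For convex $q$ it is the usual subdifferential $\partial q(u)$. For a set $K$, we denote by $\delta_K$ its indicator function and by $\sigma_K$ its support function, and we put $\hat N(u,K):=\hat\partial\delta_K(u)$. If $K$ is convex, $u\in K$ and $\varepsilon\ge0$, then

$$N_\varepsilon(u,K):=\{u^*:\langle u^*,x-u\rangle\le\varepsilon\ \ \forall x\in K\},\qquad N(u,K):=N_0(u,K).$$

We use the Brøndsted–Rockafellar theorem in the following form.

**Theorem 2.1** ([17]). *Let $K$ be a closed convex subset of a Banach space and let $u^*\in N_\varepsilon(u,K)$. There exist $a\in K$ and $a^*\in N(a,K)$ with*

$$\|a-u\|\le\sqrt\varepsilon,\qquad \|a^*-u^*\|\le\sqrt\varepsilon,\qquad 0\le\langle a^*,a-u\rangle\le2\varepsilon .$$

The next two lemmas are standard. Recall that reflexive spaces, and finite products of Asplund spaces, are Asplund.

**Lemma 2.2.** *Let $Z$ be a Banach space, $\theta:Z\to\mathbb R\cup\{+\infty\}$ lsc, and $\psi:Z\to\mathbb R$ convex and Lipschitz. Let $z_0\in\operatorname{dom}\theta$ and $0<\varepsilon<1$, and suppose that $\theta+\psi\ge(\theta+\psi)(z_0)-\varepsilon^2$ on $B(z_0,1)$.*

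*i) If $Z$ is Asplund, there exist $z,z'\in B(z_0,2\varepsilon)$, $z^*\in\hat\partial\theta(z)$ and $e^*\in\partial\psi(z')$ with $\|z^*+e^*\|\le2\varepsilon$.*

*ii) If $\theta$ is convex, the same holds for every $Z$, with $z=z'$.*

*Proof.* Ekeland's principle gives $z_1\in B(z_0,\varepsilon)$ which locally minimizes $\theta+\psi_1$, where $\psi_1:=\psi+\varepsilon\|\cdot-z_1\|$. In case i), the fuzzy sum rule for an lsc and a Lipschitz function [13, Theorem 2.33] gives $z,z'\in B(z_1,\varepsilon)$ such that $\hat\partial\theta(z)+\partial\psi_1(z')$ contains an element of norm at most $\varepsilon$. In case ii), the Moreau–Rockafellar rule gives $0\in\partial\theta(z_1)+\partial\psi_1(z_1)$. Finally, each subgradient of $\psi_1$ lies within $\varepsilon$ of a subgradient of $\psi$ at the same point. □

The second lemma is a separation result of Dubovitskii–Milyutin type; see [19] for more general ones.

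**Lemma 2.3.** *Let $\rho>0$ and let $K_1,\dots,K_m\subset X$ be nonempty closed convex sets with no common point in $B(\bar x,\rho)$. There exist $a_j\in K_j$ and $a_j^*\in N(a_j,K_j)$ such that*

$$\sum_j\langle a_j^*,a_j-\bar x\rangle+\rho\Big\|\sum_ja_j^*\Big\|<0.\tag{1}$$

*Proof.* Let $d_j$ be the distance function of $K_j$. By reflexivity, $\sum_jd_j$ attains its minimum $\gamma$ on $B(\bar x,\rho)$ at some $x_0$, and $\gamma>0$. Hence there are $a_j^*\in\partial d_j(x_0)$ with $-\sum_ja_j^*\in N(x_0,B(\bar x,\rho))$. This means that

$$\Big\langle\sum_ja_j^*,x_0-\bar x\Big\rangle=-\rho\Big\|\sum_ja_j^*\Big\|.$$

Let $a_j$ be a point of $K_j$ nearest to $x_0$. We have $\langle a_j^*,x-x_0\rangle\le-d_j(x_0)$ for $x\in K_j$, with equality at $x=a_j$ because $\|a_j^*\|\le1$. Thus $a_j^*\in N(a_j,K_j)$, and the left side of (1) equals $-\gamma$. □

## 3. Sequential subdifferential calculus for quasiconvex data

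From now on $h$ is epi-closed and satisfies one of the following hypotheses. If both hold, either may be chosen.

- **(H1)** $h$ is $Y_+$-convex.
- **(H2)** $h$ is $Y_+$-quasiconvex and $Y$ is Asplund.

We first name the pairs of points and subgradients that enter our conditions.

**Definition 3.1.** A pair $(u,u^*)\in X\times X^*$ is a *cut*

- of the set $C$, if $u\in C$ and $u^*\in N(u,C)$;
- of an lsc quasiconvex function $q$, if $u^*\in\lambda\,\hat\partial q^+(u)$ for some $\lambda>0$;
- of $h$ under (H1), if $u^*\in\partial(y^*\circ h)(u)$ for some $y^*\in Y_+^*$ with $\langle y^*,h(u)\rangle\ge0$;
- of $h$ under (H2), if $(u^*,-y^*)\in\hat N((u,v),\operatorname{epi}_+h)$ for some $v\in Y_+$ and $y^*\in Y_+^*$.

Multiplying $u^*$ by a positive number preserves cuts. If $q(u)>0$, then $\hat\partial q^+(u)=\hat\partial q(u)$ by lower semicontinuity. If $q$ is Fréchet differentiable, or convex and continuous, every cut satisfies $u^*\in\lambda\hat\partial q(u)$ for some $\lambda\ge0$ with $\lambda q(u)\ge0$. Such sign conditions are familiar from the enhanced Fritz John conditions of [4].

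The scalar case of the next theorem is a one-sided variant of [9, Lemma 12]. The main point is the case (H2).

**Theorem 3.2.** *Let $K$ be one of the sets $C$, $\{q\le0\}$ with $q$ lsc and quasiconvex, or $h^{-1}(-Y_+)$. Consider the cuts of $C$, $q$ or $h$, respectively.*

*i) Every cut $(u,u^*)$ satisfies $\langle u^*,x-u\rangle\le0$ for all $x\in K$.*

*ii) If $a\in K$ and $a^*\in N(a,K)$, then $(a,a^*)$ is a norm limit of cuts.*

*Proof.* Both assertions are trivial for $C$.

i) Let $x\in K$ and $t\in(0,1]$. In the scalar case, $q^+(u+t(x-u))\le q^+(u)$. Under (H2), we have $h(x)\le0\le v$ and $h(u)\le v$, so $(u+t(x-u),v)\in\operatorname{epi}_+h$. In both cases we conclude by letting $t\downarrow0$ in the definition of $\hat\partial$. Under (H1),

$$\langle u^*,x-u\rangle\le\langle y^*,h(x)\rangle-\langle y^*,h(u)\rangle\le0.$$

ii) Let $M$ be $\operatorname{epi}h$ under (H1), $\operatorname{epi}_+h$ under (H2), and $\operatorname{epi}q^+$ in the scalar case. Then $M$ is closed and contains $(a,0)$. Fix $\varepsilon\in(0,1)$. We claim that for some $k\ge1$,

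$$\langle a^*,x-a\rangle\le k\|w\|+\varepsilon^2\quad\text{for all }(x,w)\in M\text{ with }\|x-a\|\le1.\tag{2}$$

Otherwise, for each integer $k\ge1$ some $(x_k,w_k)$ violates (2), and then $\|w_k\|\le\|a^*\|/k$. After passing to a subsequence, $x_k$ converges weakly to some $x$ and $\sum_k\|w_k\|<\infty$. Since $\langle a^*,x-a\rangle\ge\varepsilon^2$, we obtain a contradiction once we show that $x\in K$.

Under (H1) this holds because $M$ is weakly closed. Under (H2), put $s_m:=\sum_{k\ge m}w_k$. All $w_k$ lie in $Y_+$, so $h(x_k)\le w_k\le s_m$ for $k\ge m$. The set $\{h\le s_m\}$ is closed and convex, hence contains $x$. Since $s_m\to0$ and $h$ is epi-closed, $h(x)\le0$. The scalar case is this argument with $Y=\mathbb R$. The claim is proved.

In the scalar case, (2) allows us to apply Lemma 2.2 i) at $a$ to $\theta=kq^+$ and $\psi=-a^*$. It gives a cut $(u,u^*)$ with

$$\|u-a\|\le2\varepsilon,\qquad\|u^*-a^*\|\le2\varepsilon.\tag{3}$$

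For $h$, apply Lemma 2.2 at $(a,0)$ to $\theta=\delta_M$ and $\psi(x,w)=k\|w\|-\langle a^*,x\rangle$. We get $(u,v)\in M$ and $(u^*,-y^*)\in\hat N((u,v),M)$ satisfying (3). Since $M+(\{0\}\times Y_+)\subset M$, we have $y^*\in Y_+^*$. Under (H2), $(u,u^*)$ is therefore a cut.

Under (H1), part ii) of the lemma also places $y^*$ within $2\varepsilon$ of $k\,\partial\|\cdot\|(v)$. We may take $k\ge2$ in (2), so $\langle y^*,v\rangle\ge(k-2\varepsilon)\|v\|\ge0$. Moreover,

$$\langle u^*,x-u\rangle\le\langle y^*,h(x)-v\rangle\qquad(x\in\operatorname{dom}h).$$

Taking $x=u$ and using $h(u)\le v$ gives $\langle y^*,h(u)\rangle=\langle y^*,v\rangle\ge0$. The same inequality now says that $u^*\in\partial(y^*\circ h)(u)$. □

For smooth $h$ and a generating cone, the cuts of (H2) are given by ordinary multipliers. Some assumption on the cone is needed: for $Y_+=\{0\}$ these cuts are just the normals to $h^{-1}(0)$. See also Remark 5.3.

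**Proposition 3.3.** *Assume (H2), let $Y_+$ be generating, and let $h$ be Fréchet differentiable at $u$. Then $(u,u^*)$ is a cut of $h$ if and only if there are $v\in Y_+$ and $z^*\in Y_+^*$ with*

$$u^*=h'(u)^*z^*,\qquad h(u)\le v,\qquad\langle z^*,v-h(u)\rangle=0.\tag{4}$$

*Proof.* ($\Longleftarrow$) For $(x,w)\in\operatorname{epi}h$,

$$\langle u^*,x-u\rangle-\langle z^*,w-v\rangle\le\langle z^*,h(u)+h'(u)(x-u)-h(x)\rangle=o(\|x-u\|).$$

($\Longrightarrow$) Take $v,y^*$ from Definition 3.1 and put $z_0:=v-h(u)\in Y_+$. By the Krein–Šmulian theorem [1], there is $\kappa>0$ such that each $y\in Y$ has an upper bound in $Y_+$ of norm at most $\kappa\|y\|$.

Fix $d\in X$ and $z\in Y_+$. For small $t>0$, let $y_t$ be such an upper bound of

$$h(u+td)+(1-t)z_0+tz-v=t\,(h'(u)d+z-z_0)+o(t).$$

Then $(u+td,v+y_t)\in\operatorname{epi}_+h$ and $\|y_t\|=O(t)$. Hence $t\langle u^*,d\rangle\le\langle y^*,y_t\rangle+o(t)$, and so

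$$\kappa\|y^*\|\,\|h'(u)d+z-z_0\|-\langle u^*,d\rangle\ge0 .$$

The left side is a continuous convex function of $(d,z)$, and it is minimized over $X\times Y_+$ at $(0,z_0)$. The convex sum and chain rules give $z^*\in Y^*$ with $u^*=h'(u)^*z^*$ and $\langle z^*,z-z_0\rangle\ge0$ for all $z\in Y_+$. The latter means that $z^*\in Y_+^*$ and $\langle z^*,z_0\rangle=0$. □

The following theorem takes the place of scalarization. It requires no interior points.

**Theorem 3.4.** *Let $K_1,\dots,K_m\subset X$ be closed convex sets containing $\bar x$. Let $U_j\subset K_j$ be possibly empty sets, each disjoint from $K_1\cap\dots\cap K_m$, such that*

$$(1-s)x+sa\in U_j\qquad(x\in K_j,\ a\in U_j,\ 0<s\le1).\tag{5}$$

*For $n\ge1$, let $W_{j,n}\subset U_j$ be bounded, closed and convex. Then there exist $a_{j,n}\in K_j$ and $a_{j,n}^*\in N(a_{j,n},K_j)$ such that*

$$a_{j,n}\to\bar x,\qquad\langle a_{j,n}^*,a_{j,n}-\bar x\rangle\to0,\qquad\sum_ja_{j,n}^*\to0,$$

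*and $\langle a_{j,n}^*,a-\bar x\rangle\le-n$ for all $a\in W_{j,n}$.*

*Proof.* We may assume $\bar x=0$. Fix $n$, write $W_j:=W_{j,n}$, and let $B(0,R)$ contain all $W_j$. Choose $\varepsilon\in(0,1/n]$ with $\varepsilon+R\sqrt\varepsilon\le1$, and put $t:=\varepsilon/(m(n+1))$.

Let $i$ be an index with $W_i\ne\emptyset$. The convex set $K_i+tW_i$ is closed, because $W_i$ is weakly compact. It has no point in common with $\bigcap_{j\ne i}K_j$. Indeed, suppose that $y=x+ta$ were such a point, with $x\in K_i$ and $a\in W_i$. Then $y/(1+t)$ would lie in $K_j$ for $j\ne i$, since $0\in K_j$. By (5) it would also lie in $U_i\subset K_i$, contrary to the hypothesis.

Apply Lemma 2.3, with $\rho=1$, to $K_i+tW_i$ and the sets $K_j$, $j\neq i$. In terms of support functions, it gives $\xi_1^i,\dots,\xi_m^i\in X^*$ with

$$t\,\sigma_{W_i}(\xi_i^i)+\sum_j\sigma_{K_j}(\xi_j^i)+\Big\|\sum_j\xi_j^i\Big\|<0 .$$

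All terms except the first are nonnegative, so the first is negative. After a common rescaling,

$$\sigma_{W_i}(\xi_i^i)=-(n+1),\qquad\sum_j\sigma_{K_j}(\xi_j^i)+\Big\|\sum_j\xi_j^i\Big\|<\frac\varepsilon m .$$

Put $\xi_j:=\sum_i\xi_j^i$, the sum being over those $i$ with $W_i\ne\emptyset$. Then $\xi_j\in N_\varepsilon(0,K_j)$ and $\|\sum_j\xi_j\|\le\varepsilon$. For each such $i$, the inclusion $W_i\subset K_i$ gives

$$\sigma_{W_i}(\xi_i)\le\sigma_{W_i}(\xi_i^i)+\sum_{l\ne i}\sigma_{K_i}(\xi_i^l)\le-(n+1)+\varepsilon .$$

Let $(a_{j,n},a_{j,n}^*)$ be the pair that Theorem 2.1 associates with $\xi_j$. Then

$$\|a_{j,n}\|\le\sqrt\varepsilon,\qquad0\le\langle a_{j,n}^*,a_{j,n}\rangle\le2\varepsilon,\qquad\Big\|\sum_ja_{j,n}^*\Big\|\le\varepsilon+m\sqrt\varepsilon,$$

and $\sigma_{W_i}(a_{i,n}^*)\le-(n+1)+\varepsilon+R\sqrt\varepsilon\le-n$. Since $\varepsilon\le1/n$, the required limits follow. □

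## 4. Sequential efficiency conditions

We represent the ratios by functions $\varphi_1,\dots,\varphi_p$ satisfying the following hypothesis.

- **(A)** $\varphi_i:X\to\mathbb R\cup\{+\infty\}$ is lsc and quasiconvex, and has the same sign as $f_i/g_i-\nu_i$ at every feasible point.

There are two natural choices, and both have the right sign. One is $f_i-\nu_ig_i$. The other is $f_i/g_i-\nu_i$, extended by $+\infty$ outside a closed convex set which contains the feasible set and on which $g_i>0$. Note that $\varphi_i(\bar x)=0$. Put

$$K_i:=\{\varphi_i\le0\}\ \ (i\le p),\qquad K_{p+1}:=h^{-1}(-Y_+),\qquad K_{p+2}:=C,$$

and let $I:=\{i:\inf_X\varphi_i<0\}$. The sets $K_j$ are closed and convex and contain $\bar x$. The sign condition in (A) immediately gives the following.

**Lemma 4.1.** *The point $\bar x$ is efficient if and only if there is no $x\in\bigcap_{j=1}^{p+2}K_j$ with $\varphi_i(x)<0$ for some $i$.*

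By a *system of cuts* we mean sequences $(u_{j,n},u_{j,n}^*)_n$, $j=1,\dots,p+2$, of cuts of $\varphi_1,\dots,\varphi_p,h,C$, in this order.

**Theorem 4.2.** *Let $X$ be reflexive and $C$ closed and convex. Let $h$ be epi-closed and satisfy (H1) or (H2). Assume (A), with every $\varphi_i$ semistrictly quasiconvex, and fix $\rho>0$. The following are equivalent.*

*a) $\bar x$ is an efficient solution of (P).*

*b) There is a system of cuts such that*

$$u_{j,n}\to\bar x,\quad\langle u_{j,n}^*,u_{j,n}-\bar x\rangle\to0\quad(j=1,\dots,p+2),\qquad\sum_{j=1}^{p+2}u_{j,n}^*\to0,\tag{6}$$

*and, for each $i\in I$,*

$$\langle u_{i,n}^*,a-\bar x\rangle\to-\infty\quad\text{whenever }\varphi_i(a)<0.\tag{7}$$

*c) There is a system of cuts satisfying (6) such that, for each $i\in I$ and all large $n$, some cut $(z_{i,n},z_{i,n}^*)$ of $\varphi_i+1/n$ satisfies*

$$\|z_{i,n}-\bar x\|\le2\rho,\qquad\langle z_{i,n}^*,z_{i,n}-\bar x\rangle+\rho\,\|z_{i,n}^*-u_{i,n}^*\|\le-1.\tag{8}$$

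Condition (7) replaces the positive weights of the convex theory. It involves one ratio at a time, and is a sequential form of the Greenberg–Pierskalla subgradient inequality [10]. Condition (8) does the same job using only subgradients at points of an arbitrarily small ball. The set $I$ is determined locally too: by semistrictness, $i\in I$ exactly when $\bar x$ is not a local minimizer of $\varphi_i$.

*Proof.* a) $\Longrightarrow$ b) and c). For $i\le p$ put

$$U_i:=\{\varphi_i<0\},\qquad W_{i,n}:=\{\varphi_i\le-1/n\}\cap B(\bar x,n),$$

and take these sets empty for the indices $p+1$ and $p+2$. Property (5) follows from quasiconvexity when $\varphi_i(x)<0$, and from semistrictness when $\varphi_i(x)=0$. By Lemma 4.1, Theorem 3.4 applies and gives pairs $(a_{j,n},a_{j,n}^*)$.

By Theorem 3.2 ii), each of these pairs is a limit of cuts. The duality pairing is norm continuous and $W_{i,n}$ is bounded. For each $n$ we can therefore choose cuts $(u_{j,n},u_{j,n}^*)$ so close to these pairs that (6) holds and

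$$\langle u_{i,n}^*,a-\bar x\rangle\le1-n\qquad(a\in W_{i,n}).\tag{9}$$

Each $a\in U_i$ belongs to $W_{i,n}$ for large $n$. This proves (7), and hence b).

Now let $i\in I$. By semistrictness, $U_i$ meets the interior of $B:=B(\bar x,\rho)$. So for large $n$ the set $L:=\{\varphi_i\le-1/n\}$ meets this interior, and $L\cap B\subset W_{i,n}$. Let $b$ maximize $u_{i,n}^*$ on the weakly compact set $L\cap B$. The Moreau–Rockafellar rule gives $b^*\in N(b,L)$ with $u_{i,n}^*-b^*\in N(b,B)$. By (9), for large $n$,

$$\langle b^*,b-\bar x\rangle+\rho\,\|u_{i,n}^*-b^*\|=\langle u_{i,n}^*,b-\bar x\rangle\le1-n<-1 .$$

By Theorem 3.2 ii) there are cuts of $\varphi_i+1/n$ arbitrarily close to $(b,b^*)$. Any sufficiently close one satisfies (8).

b) or c) $\Longrightarrow$ a). Suppose that $x\in\bigcap_jK_j$ and $\varphi_i(x)<0$. Then $i\in I$. By semistrictness every point of the segment $(\bar x,x]$ has the same properties, so we may assume $\|x-\bar x\|\le\rho$. Theorem 3.2 i) and (6) give

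$$\langle u_{j,n}^*,x-\bar x\rangle\le\langle u_{j,n}^*,u_{j,n}-\bar x\rangle\to0\qquad(j\ne i).$$

Since $\sum_ju_{j,n}^*\to0$, it follows that

$$\liminf_n\,\langle u_{i,n}^*,x-\bar x\rangle\ge0.\tag{10}$$

This contradicts (7). Under c), we have $\varphi_i(x)+1/n\le0$ for large $n$, hence $\langle z_{i,n}^*,x-z_{i,n}\rangle\le0$. Then

$$\langle u_{i,n}^*,x-\bar x\rangle\le\langle z_{i,n}^*,z_{i,n}-\bar x\rangle+\rho\,\|z_{i,n}^*-u_{i,n}^*\|\le-1,$$

which again contradicts (10). By Lemma 4.1, $\bar x$ is efficient. □

For a continuous ratio, (7) can be traded for a normalization, as is customary for gradients of quasiconvex functions [5]. The example in Section 5 shows that this fails without continuity.

**Corollary 4.3.** *In Theorem 4.2 b), for any $i\in I$ such that $\varphi_i$ is finite and continuous near $\bar x$, condition (7) may be replaced by $\|u_{i,n}^*\|\ge1$ for all large $n$.*

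*Proof.* Condition (7) forces $\|u_{i,n}^*\|\to\infty$. Conversely, in the proof of sufficiency take $x$ so close to $\bar x$ that $\varphi_i$ is continuous at $x$. Then $B(x,\eta)\subset K_i$ for some $\eta>0$. Theorem 3.2 i) gives

$$\langle u_{i,n}^*,x-\bar x\rangle\le\langle u_{i,n}^*,u_{i,n}-\bar x\rangle-\eta\|u_{i,n}^*\|,$$

which contradicts (10). □

**Remark 4.4.** Under the hypotheses of [14, Theorem 4.2], the functions $\varphi_i=f_i-\nu_ig_i$ are convex and continuous and (H1) holds, so Theorem 4.2 applies. It also produces the particular sequences of [14], for any Banach space $Y$ and with the subgradients of $f_i$ and $-\nu_ig_i$ taken at $\bar x$ itself.

To see this, put $H:=(h,\varphi_1,\dots,\varphi_p)$ and $Z_+:=Y_+\times\mathbb R_+^p$. If $\bar x$ is efficient, then $\sum_i\varphi_i$ vanishes on $D:=C\cap H^{-1}(-Z_+)$. Hence $\bar x$ minimizes over $D$ some functional

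$$\ell\in\sum_i\big(\partial f_i(\bar x)+\partial(-\nu_ig_i)(\bar x)\big).$$

If $\ell\ne0$, apply Theorem 4.2 b) to this scalar problem. The cuts of the objective have dual parts $\lambda_n\ell$ with $\lambda_n\to\infty$. After division by $\lambda_n$, we have cuts $(c_n,c_n^*)$ of $C$ and $(u_n,u_n^*)$ of $H$, the latter with multipliers $z_n^*\in Z_+^*$. They satisfy the first two limits in (6), and $\ell+c_n^*+u_n^*\to0$. If $\ell=0$, take the cuts $(\bar x,0)$.

With $\varepsilon_n:=\langle u_n^*,u_n-\bar x\rangle\to0$, we have $\langle u_n^*,x-\bar x\rangle\le\langle z_n^*,w\rangle+\varepsilon_n$ for $(x,w)\in\operatorname{epi}H$. Therefore

$$(u_n^*,-z_n^*)\in N_{\varepsilon_n}\big((\bar x,H(\bar x)),\operatorname{epi}H\big),\qquad z_n^*\in N_{\varepsilon_n}(H(\bar x),-Z_+).$$

Theorem 2.1, applied to these two inclusions, gives the remaining sequences constructed in the proof of [14, Theorem 4.2].

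Semistrictness can be dropped if the base points are not required to converge.

**Theorem 4.5.** *Let $X$, $C$ and $h$ be as in Theorem 4.2, and assume only (A). Then $\bar x$ is efficient if and only if, for each $i\in I$, there is a system of cuts, defined for large $n$ and with $\varphi_i$ replaced by $\varphi_i+1/n$, such that*

$$\sum_ju_{j,n}^*\to0,\qquad\sum_j\langle u_{j,n}^*,u_{j,n}-\bar x\rangle\le-1 .$$

*Proof.* ($\Longrightarrow$) For large $n$ the set $\{\varphi_i\le-1/n\}$ is nonempty, and by Lemma 4.1 it misses $\bigcap_{j\ne i}K_j$. Apply Lemma 2.3 with $\rho=n$. Since (1) is strict, Theorem 3.2 ii) allows us to replace the normals in it by cuts. Rescale them so that $\sum_j\langle u_{j,n}^*,u_{j,n}-\bar x\rangle=-1$. Then $\|\sum_ju_{j,n}^*\|<1/n$.

($\Longleftarrow$) If $x\in\bigcap_jK_j$ and $\varphi_i(x)<0$, Theorem 3.2 i) gives $\langle\sum_ju_{j,n}^*,x-\bar x\rangle\le-1$ for large $n$. This is impossible, since the sum tends to $0$. □

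## 5. Sharpness of the hypotheses

We first show that the class of ratios in Theorem 4.2 cannot be enlarged within the real-valued lsc functions, whichever local condition is used. This is a version of the classical relation between semistrict quasiconvexity and local minima [3].

**Proposition 5.1.** *Let $r:X\to\mathbb R$ be lsc and not semistrictly quasiconvex. There exist a point $\bar x$ and two segments $C\subset C'$, which coincide near $\bar x$, such that $\bar x$ minimizes $r$ on $C$ but not on $C'$. Hence no condition depending only on the germs of the data at the point characterizes the minimizers of $r$ on all segments.*

*Proof.* Suppose first that $r$ is not quasiconvex. By lower semicontinuity there are points $a,b$ and a nondegenerate segment $[a',b']\subset(a,b)$, with the same orientation, on which $r>\max\{r(a),r(b)\}$. Let $\bar x$ minimize $r$ on $[a',b']$. By symmetry we may assume $\bar x\ne b'$. Take $C=[\bar x,b']$ and $C'=[\bar x,b]$.

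If $r$ is quasiconvex, there are $a,b$ and $c\in(a,b)$ with $r(b)<r(a)=r(c)$. For $x\in[a,c]$, the inequality $r(c)\le\max\{r(x),r(b)\}$ gives $r(x)\ge r(a)$. Take $\bar x=a$, $C=[a,c]$ and $C'=[a,b]$. □

**Remark 5.2.** Theorem 4.2 fails in every nonreflexive Banach space $X$. Write $X=Z\oplus\mathbb R$. By James's theorem, some $z^*\in Z^*$ of norm one does not attain its norm. Let

$$C=\{(z,s):\|z\|\le s\},\qquad h(z,s)=s-\langle z^*,z\rangle,\qquad\varphi_1(z,s)=-s,$$

with $p=1$ and $Y_+=\mathbb R_+$. The origin is the only feasible point, so it is efficient. The sum in (6) has the form $\lambda_n\varphi_1+\mu_nh+c_n^*$, where $\lambda_n,\mu_n\ge0$ and $c_n^*\le0$ on $C$. Evaluate it at points $(z_k,1)$ with $\|z_k\|=1$ and $\langle z^*,z_k\rangle\to1$. The upper limit in $k$ is at most $-\lambda_n$. Thus (6) forces $\lambda_n\to0$, and (7) fails.

**Remark 5.3.** If $Y_+$ is not generating, the cuts of a smooth $Y_+$-quasiconvex mapping cannot be replaced by the pairs (4) in Theorem 4.2. Take $y_0\notin Y_+-Y_+$, $X=C=\mathbb R$, $h(x)=x^3y_0$, $p=1$ and $\varphi_1(x)=x$. Each set $\{h\le y\}$ has at most one point. Hence $h$ is $Y_+$-quasiconvex and $0$ is the only feasible point. In (4), both $u$ and $0$ belong to $\{h\le v\}$, so $u=0$ and $u^*=0$. Then (6) and (7) are incompatible.

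**Example.** Let $X=C=\mathbb R^2$, $Y=\mathbb R$, $Y_+=\mathbb R_+$ and $\bar x=(0,0)$. Consider the two ratios and the constraint

$$\varphi_1(s,t)=\begin{cases}\dfrac{s^3}{1+|s|^3}&\text{if }t\le0,\\[2mm]1+t&\text{if }t>0,\end{cases}\qquad\varphi_2(s,t)=-t,\qquad h(s,t)=(s^2-t)^3 .$$

The function $\varphi_1$ is lsc and semistrictly quasiconvex, but it is discontinuous at $\bar x$. The function $h$ is quasiconvex but not convex, and $h'(\bar x)=0$.

We have $\hat\partial\varphi_1(s,0)\supset\{3s^2/(1+|s|^3)^2\}\times\mathbb R_+$. Together with Proposition 3.3, this shows that the following is a system of cuts:

$$\begin{aligned}
u_{1,n}&=(n^{-2},0), & u_{1,n}^*&=(n,\;n+n^3),\\
u_{2,n}&=(0,0), & u_{2,n}^*&=(0,-n),\\
u_{3,n}&=(-\tfrac12n^{-2},0), & u_{3,n}^*&=(-n,-n^3),\\
u_{4,n}&=(0,0), & u_{4,n}^*&=(0,0).
\end{aligned}$$

The dual vectors add up to zero, and the pairings in (6) are $1/n$, $0$, $1/(2n)$ and $0$. Condition (7) holds because $\{\varphi_1<0\}=\{s<0,\ t\le0\}$ and $\{\varphi_2<0\}=\{t>0\}$. By Theorem 4.2, $\bar x$ is efficient.

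Now delete the constraint. Then $(-1,0)$ dominates $\bar x$. Nevertheless, $(0,1)\in\hat\partial\varphi_1(\bar x)$ and $(0,-1)\in\hat\partial\varphi_2(\bar x)$ define constant cuts satisfying (6), with weights one and norms one. So for discontinuous ratios, neither positive weights nor a lower bound on the norms can replace (7) or (8).
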